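\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\natinf}{\overline{\mathbb{N}}}
\newcommand{\prefix}{\sqsubseteq}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\up}{{\uparrow}}
\newcommand{\Ptime}{\textsf{P}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\NEXP}{\textsf{NEXPTIME}}

\title{A Complexity Trichotomy for Stackelberg-Pareto Reachability Synthesis with One Non-Negative Weight Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study Stackelberg-Pareto synthesis on game graphs with one non-negative weight function, common to both players. Player~$0$ commits to a strategy, and Player~$1$ answers with a play whose costs of reaching his $t$ targets are Pareto-optimal. Every such play must reach the target of Player~$0$ within a bound $B$. Brihaye, Bruy\`ere and Reghem proved that this problem is \NEXP-complete when $t$ is part of the input. We determine its complexity for every fixed $t$. With numbers in binary, it is \Ptime-complete for $t=1$, \NP-complete for $t=2$, and \NEXP-complete for each $t\ge3$, even on acyclic arenas. With the weights and $B$ in unary, it is \NP-complete for each fixed $t\geq 2$. We also show that a solvable instance with $n$ vertices and weights at most $W$ has a solution in which the finite entries of all Pareto-optimal costs are at most $B+2tnW$. The previous bound was exponential in $t$. The new bound and the \NEXP-membership remain valid when the objective of Player~$0$ is a Boolean combination of thresholds on several targets.
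\end{abstract}

\section{Introduction}
%=====================

The purpose of \emph{reactive synthesis} is to build a controller that behaves correctly while it interacts with an environment. The classical model is a zero-sum game on a graph, where the environment does all it can to make the controller fail~\cite{GTW}. Real environments usually pursue goals of their own, and a controller may take advantage of this. In a \emph{Stackelberg game}, the controller (the leader, Player~$0$) first commits to a strategy. It then has to be correct only against the rational responses of the environment (the follower, Player~$1$).

Bruy\`ere, Raskin and Tamines~\cite{BRT} considered a follower with several objectives, for whom a response is rational if it is \emph{Pareto-optimal}. The resulting decision problem is called \emph{Stackelberg-Pareto synthesis} (SPS). Brihaye, Bruy\`ere and Reghem~\cite{BBR} extended it to quantitative reachability. In their model, the graph carries one non-negative weight function, the follower minimizes the costs of reaching $t$ targets, and the leader must reach his own target with cost at most~$B$. Their main theorem states that this problem is \NEXP-complete.

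The lower bound of~\cite{BBR} comes from the Boolean case, by setting all weights to zero. It requires an unbounded number of targets, because the Boolean problem is fixed-parameter tractable in $t$~\cite{BRT,BFRT}. The theorem thus leaves open the complexity for a follower with few objectives, which is the situation expected in applications. Nor does it tell whether weights make the problem any harder.

\paragraph{Our contribution.}
In the model of~\cite{BBR}, we prove that \NEXP-completeness holds with only \emph{three} targets, and that three is the least such number. More precisely, we obtain the following classification (Theorem~\ref{thm:main}).

\begin{center}
\begin{tabular}{l|c|c|c}
weights and bound $B$ & $t=1$ & $t=2$ & fixed $t\geq3$\\ \hline
all zero~\cite{BRT} & in \Ptime & in \Ptime & in \Ptime\\
in unary (this paper) & \Ptime-complete & \NP-complete & \NP-complete\\
in binary (this paper) & \Ptime-complete & \NP-complete & \NEXP-complete
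\end{tabular}
\end{center}

Since $\NP\neq\NEXP$, the gap between two and three targets in the last row is unconditional. Moreover, the fixed-parameter tractability of the Boolean case is lost with unary weights already, unless $\Ptime=\NP$. The gap is explained by the number of Pareto-optimal costs. With two targets and $n$ vertices, $4n$ such costs always suffice. With three targets, the leader can be forced to build an exponentially long chain of Pareto-optimal plays, each of which makes a deviation from the next one irrational.

We also strengthen the upper bound. The central step of~\cite{BBR} shows that one may bound the finite entries of Pareto-optimal costs by $2^{\Theta(t^2)}(nW)^{\Theta(t)}(B+3)$, where $W$ is the largest weight. We lower this to $B+2tnW$, and the term $tnW$ is optimal up to a constant factor (Theorem~\ref{thm:bound}). The construction of~\cite{BBR} also makes the new solution at least as good for the follower as the given one. We drop this property, which the decision problem does not need. Our argument applies to a leader with several targets and any Boolean combination of thresholds on them, and it shows that this more general problem is still \NEXP-complete (Theorem~\ref{thm:general}). The case of several thresholds is proposed as future work in~\cite{BBR}.

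\paragraph{Related work.}
The SPS problem for $\omega$-regular objectives is studied in~\cite{BRT,BFRT}. We borrow from these papers the description of a solution by witnesses and punishing strategies, and the idea of proving hardness from a covering problem. In their reductions, the elements to be covered are encoded with a growing number of targets. Here they are encoded by the time at which one target is visited. The records of histories and the replacement of a strategy in a subgame are used in~\cite{BBR}.

In \emph{rational synthesis}~\cite{FKL,KPV}, the environment consists of several players who respond with an equilibrium. Bruy\`ere, Grandmont and Raskin~\cite{BGR} study Nash and Pareto-optimal responses for quantitative reachability, with one weight function per player. The corrected version of their paper shows that synthesis against one follower with one target is \NP-complete. This gives an \NP\ upper bound for our case $t=1$, which we improve to \Ptime\ by using that the weight function is common. For fixed $t\ge2$ and binary weights, we know of no earlier upper bound below \NEXP.

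\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} contains the definitions and the main theorems. Section~\ref{sec:bound} bounds the Pareto-optimal costs. Section~\ref{sec:small} gives the algorithms for one and two targets, and Section~\ref{sec:three} the lower bound for three targets. The main theorems are derived in Section~\ref{sec:complexity}. The last section lists some open questions.

\section{Preliminaries and Studied Problem}\label{sec:prelim}
%==========================================

We recall the model of~\cite{BBR}, state our results, and collect the tools used in the proofs.

\subsection{Graph Games}

\paragraph{Game arenas.}
An \emph{arena} $A=(V,V_0,V_1,E,v_0,w)$ consists of a finite directed graph $(V,E)$ without dead ends, a partition of $V$ into the vertices $V_0$ of Player~$0$ and $V_1$ of Player~$1$, an initial vertex $v_0$, and weights $w\colon E\to\nat$. We let $n=|V|$ and $W=\max_{e\in E}w(e)$. A \emph{sink} is a vertex whose only successor is itself. The arena is \emph{acyclic} if its only cycles are the loops on sinks.

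\paragraph{Plays and histories.}
A \emph{play} is an infinite path from $v_0$, and a \emph{history} is a finite one. The prefix relation is written $\prefix$. A finite path $h$ has a last vertex $\last(h)$ and a weight $w(h)$, the sum of the weights of its edges. We think of the weight of a history as the \emph{time} elapsed. If a path $\pi$ starts in $\last(h)$, then $h\cdot\pi$ is the concatenation in which the common vertex is written once.

\paragraph{Strategies.}
A \emph{strategy} $\sigma$ of Player~$0$ maps each history ending in $V_0$ to a successor of its last vertex. A \emph{$\sigma$-play} or \emph{$\sigma$-history} is one in which every move of Player~$0$ agrees with $\sigma$. A strategy is \emph{memoryless} if it depends on the last vertex only. Strategies used after a given history or from a given vertex are defined in the same way.

\paragraph{Reachability costs.}
Let $\natinf=\nat\cup\{\infty\}$. For a \emph{target} $T\subseteq V$ and a finite or infinite path $\pi$, let $\cost_T(\pi)$ be the weight of the shortest prefix of $\pi$ that ends in $T$, or $\infty$ if there is none.

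\subsection{Stackelberg-Pareto Synthesis Problem}

\paragraph{Stackelberg-Pareto games.}
A game $G=(A,T_0,T_1,\dots,T_t)$ of \emph{dimension} $t\geq1$ has one target $T_0$ for Player~$0$ and $t$ targets for Player~$1$. The \emph{value} and the \emph{cost} of a path $\pi$ are
\[
\val(\pi)=\cost_{T_0}(\pi),\qquad \cost(\pi)=(\cost_{T_1}(\pi),\dots,\cost_{T_t}(\pi))\in\natinf^t.
\]
Costs are ordered componentwise, and $c<d$ means $c\le d$ and $c\neq d$. A play $\rho$ \emph{dominates} a play $\pi$ if $\cost(\rho)<\cost(\pi)$. Extending a history can only turn infinite entries into finite ones, so
\[
h\prefix\pi\quad\Longrightarrow\quad\cost(\pi)\le\cost(h).
\]
For $C\subseteq\natinf^t$, let $\up C=\{d\mid d\ge c\text{ for some }c\in C\}$. If $C$ is an antichain, then $d\in\up C\setminus C$ if and only if $d>c$ for some $c\in C$.

\paragraph{Stackelberg-Pareto synthesis problem.}
The \emph{front} $C_\sigma$ of a strategy $\sigma$ is the antichain of minimal costs of $\sigma$-plays. A $\sigma$-play is \emph{Pareto-optimal} if its cost is in $C_\sigma$. The order is well-founded, so every $\sigma$-play has its cost in $\up C_\sigma$. Given $B\in\nat$, a play $\rho$ is \emph{good} if $\val(\rho)\le B$, and \emph{bad} otherwise.

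\medskip\noindent\textbf{Problem.}
Given $G$ and $B$, the \emph{SPS problem} asks whether there is a \emph{solution}, that is, a strategy $\sigma$ of Player~$0$ such that all Pareto-optimal $\sigma$-plays are good.
\medskip

Equivalently, $\sigma$ is a solution if every bad $\sigma$-play is dominated by some $\sigma$-play. The dominating play can then be chosen Pareto-optimal, hence good.

\begin{theorem}\label{thm:main}
With the weights and $B$ in binary, the SPS problem in dimension $t$ is
\begin{enumerate}
\item \Ptime-complete for $t=1$,
\item \NP-complete for $t=2$,
\item \NEXP-complete for every fixed $t\ge3$, even on acyclic arenas.
\end{enumerate}
With the weights and $B$ in unary, it is \Ptime-complete for $t=1$ and \NP-complete for every fixed $t\ge2$.
\end{theorem}

In the \emph{generalized SPS problem}, Player~$0$ has targets $T_{0,1},\dots,T_{0,k}$, bounds $B_1,\dots,B_k$, and a Boolean formula over the \emph{atoms} ``$\cost_{T_{0,j}}(\rho)\le B_j$''. A play $\rho$ is good if it satisfies the formula, and we set $B=\max_jB_j$. There is still a single weight function, and solutions are defined as before.

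\begin{theorem}\label{thm:general}
The generalized SPS problem, with $t$ and $k$ part of the input and numbers in binary, is \NEXP-complete.
\end{theorem}

\paragraph{Example.}
Consider a game of dimension three in which Player~$1$ first chooses one of four branches. The first branch consists of one good play, and the last of one bad play. In the two others, $T_1$ is visited at time $2$ and at time $3$ respectively. Player~$0$ then waits until a time $y$, respectively $z$, of his choice, after which Player~$1$ chooses between a good and a bad sink. The costs are as follows.
\begin{center}
\begin{tabular}{l|cccc}
branch & 1 & 2 & 3 & 4\\ \hline
good play & $(1,\infty,6)$ & $(2,y,\infty)$ & $(3,\infty,z)$ & \\
bad play & & $(2,\infty,y+1)$ & $(3,z+1,\infty)$ & $(4,\infty,4)$
\end{tabular}
\end{center}
The only good play that can dominate the bad play of a branch is that of the previous branch. A strategy is therefore a solution exactly when $6\le y+1$, $y\le z+1$ and $z\le4$, that is, when $y=5$ and $z=4$. If either middle branch is removed, no solution is left. Section~\ref{sec:three} builds such a chain of exponential length in an arena of polynomial size.

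\subsection{Tools}

\paragraph{Witness trees.}
The following is a finite version of the witnesses of~\cite{BRT,BBR}. It applies to the generalized problem as well. Let $C\subseteq\natinf^t$ be a non-empty finite antichain. A play is \emph{$C$-acceptable} if its cost is in $\up C\setminus C$, or if its cost is in $C$ and it is good. A history $h$ is \emph{$C$-winning} if Player~$0$ has a strategy after $h$ under which all plays extending $h$ are $C$-acceptable. A \emph{witness tree} for $C$ is a finite prefix-closed set of histories, called nodes, such that
\begin{itemize}
\item every node is $C$-winning,
\item every node with several children ends in $V_1$, and
\item every $c\in C$ is the cost of some node.
\end{itemize}
It is \emph{minimal} if no witness tree for $C$ has fewer nodes.

\begin{lemma}\label{lem:tree}
The antichain $C$ is the front of a solution if and only if it has a witness tree. A minimal witness tree has $|C|$ leaves, and they are its only nodes with cost in $C$. If the finite entries of $C$ are at most $L\in\nat$, then all its nodes have weight at most $L$.
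\end{lemma}

\begin{proof}
Let $\sigma$ be a solution with front $C$. All $\sigma$-plays are $C$-acceptable, so all $\sigma$-histories are $C$-winning. Choose a $\sigma$-history of cost $c$ for each $c\in C$. Their prefixes form a witness tree.

Conversely, take a witness tree. At an inner node ending in $V_0$, let Player~$0$ move to the unique child. Every play eventually reaches a leaf, or leaves the tree by a move of Player~$1$. In both cases the current history is $C$-winning, and Player~$0$ switches to a strategy that shows it. For the resulting strategy $\sigma$, all nodes are $\sigma$-histories and all $\sigma$-plays are $C$-acceptable. A $\sigma$-play that extends a node of cost $c\in C$ has a cost that is at most $c$ and lies in $\up C$, so this cost is $c$. Hence $C_\sigma=C$, and the Pareto-optimal plays are good.

In a minimal tree, let $h_c$ be a shortest node of cost $c$, for each $c\in C$. The prefixes of the $h_c$ form a witness tree, so they are all the nodes. A proper prefix of $h_c$ has cost greater than $c$, hence outside $C$. Thus the $h_c$ are exactly the leaves. Finally, either $h_c=v_0$, or $h_c$ ends with the first visit to some $T_i$ with $i\geq1$, and then $w(h_c)=c_i\le L$.
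\end{proof}

\paragraph{Classical algorithms.}
We use three known facts. In the last two, the weights are non-negative and all numbers are in binary.
\begin{itemize}
\item[(F1)] Zero-sum safety and B\"uchi games on finite graphs are solvable in polynomial time~\cite{GTW}.
\item[(F2)] The least $a\in\natinf$ such that Player~$0$ can enforce $\cost_T\le a$ from a given vertex is computable in polynomial time~\cite{Kha}.
\item[(F3)] Given vertices $v,v'$, a set $X\subseteq V$ and $d\in\nat$, one can decide in \NP\ whether some path from $v$ to $v'$ has at least one edge, weight exactly $d$, and all its inner vertices in $X$ (see~\cite{NU}).
\end{itemize}
For (F3), restrict the graph to $X$ and to fresh copies of $v$ and $v'$. After deletion of cycles of weight zero, a suitable path has at most $(n+2)(d+1)$ edges. One guesses in binary how often each edge is used, and checks the total weight and Euler's degree and connectivity conditions.

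\section{Bounding Pareto-Optimal Costs}\label{sec:bound}
%======================================

In this section, we work with the generalized problem in arbitrary dimension.

\begin{theorem}\label{thm:bound}
If an instance of the generalized SPS problem has a solution, then it has a solution $\sigma'$ such that
\[
\forall c\in C_{\sigma'},\ \forall i\in\{1,\dots,t\}:\quad c_i\le B+2tnW\ \text{ or }\ c_i=\infty.
\]
\end{theorem}

The proof starts from the bad plays. Once a play is known to be bad, Player~$0$ can punish without counting cycles. It then suffices to dominate vectors whose finite entries are at most $B+tnW$, and for this purpose the precise behavior of good plays after that time is irrelevant.

\subsection{Punishing without Cycles}

The next lemma uses the classical technique of erasing cycles from the history~\cite{EM}.

\begin{lemma}\label{lem:erase}
Let $\sigma$ be a strategy and $h$ a $\sigma$-history. Player~$0$ has a strategy $\tau$ after $h$ with the following property. For every play $\pi$ that extends $h$ according to $\tau$, there is a $\sigma$-history $f$ extending $h$ such that $\cost(f)\le\cost(\pi)$ and all finite entries of $\cost(f)$ are at most $w(h)+t(n-1)W$.
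\end{lemma}

\begin{proof}
The \emph{type} of a history is the pair formed by its last vertex and the set of indices $i\geq1$ such that it visits $T_i$. To each history $g$ that extends $h$ according to $\tau$, we attach a $\sigma$-history $\hat g$ extending $h$, and we set $\tau(g)=\sigma(\hat g)$ if $g$ ends in $V_0$. Start with $\hat h=h$. Suppose that $g$ is followed by the vertex $v$. If some $g'$ with $h\prefix g'\prefix\hat g$ has the type of $\hat gv$, let $\widehat{gv}=g'$. Otherwise let $\widehat{gv}=\hat gv$.

In the first case, $g'$ has the same cost as $\hat gv$ and no larger weight. By induction, $\hat g$ has the type of $g$, and $w(\hat g)\le w(g)$ and $\cost(\hat g)\le\cost(g)$. Moreover, the histories $g'$ with $h\prefix g'\prefix\hat g$ have pairwise distinct types.

Suppose that $\hat g$ visits $T_i$ for the first time strictly after $h$, in a vertex $u$. Consider the prefixes of $\hat g$ that extend $h$ and stop before this visit. None ends in $u$, and their index sets form a chain of subsets of $\{1,\dots,t\}\setminus\{i\}$. There are thus at most $t(n-1)$ of them, and $\cost_{T_i}(\hat g)\le w(h)+t(n-1)W$.

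Given $\pi$, choose $g$ with $h\prefix g\prefix\pi$ and $\cost(g)=\cost(\pi)$, and take $f=\hat g$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Let $\sigma$ be a solution and $K=B+tnW$. Call a vector \emph{short} if its finite entries are at most $K$. A history of weight greater than $B$ settles every atom, so the plays extending it are all good or all bad. We call the history good or bad accordingly. Define two sets of $\sigma$-histories:
\begin{itemize}
\item $H_{\rm bad}$ contains the bad ones of weight $>B$ whose proper prefixes have weight $\le B$;
\item $H_{\rm good}$ contains the good ones of weight $>K$ whose proper prefixes have weight $\le K$.
\end{itemize}
No element of $H_{\rm bad}\cup H_{\rm good}$ is a proper prefix of another. The strategy $\sigma'$ agrees with $\sigma$ until such an element $h$ is reached. If $h\in H_{\rm bad}$, it continues with the strategy of Lemma~\ref{lem:erase}. If $h\in H_{\rm good}$, it continues with a memoryless strategy, chosen as follows. When the graph has a path from $\last(h)$ to a target of Player~$1$ not visited by $h$, we fix such a path $P_h$ without repeated vertex, and the strategy follows $P_h$ on the vertices of $P_h$. Its other moves are arbitrary.

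\medskip\noindent\emph{(1) For every bad $\sigma'$-play $\pi$, there are $c\in C_\sigma$ and a short vector $d$ with $c<d\le\cost(\pi)$.}

If all prefixes of $\pi$ have weight at most $B$, then $\pi$ is a bad $\sigma$-play, and $d=\cost(\pi)$ is suitable. Otherwise $\pi$ has a prefix $h\in H_{\rm bad}$. Take $f$ from Lemma~\ref{lem:erase} and $d=\cost(f)$. This vector is short because $w(h)\le B+W$. Any $\sigma$-play extending $f$ is bad and has cost at most $d$. Since $\sigma$ is a solution, some $c\in C_\sigma$ is strictly below this cost.

\medskip\noindent\emph{(2) If $c\in C_\sigma$, $d$ is short and $c<d$, then some $\sigma'$-play has cost less than $d$.}

Let $\rho$ be a $\sigma$-play of cost $c$. It is good. If all its prefixes have weight at most $K$, it is a $\sigma'$-play and we are done. Otherwise it has a prefix $h\in H_{\rm good}$, which is a $\sigma'$-history. If $\cost(h)=c$, any $\sigma'$-play extending $h$ has cost at most $c<d$. If not, $\rho$ visits a new target after $h$. Then $P_h$ exists, and a $\sigma'$-play extending $h\cdot P_h$ has cost less than $\cost(h)$. It remains to check that $\cost(h)\le d$. If $h$ visits $T_i$, then $\cost_{T_i}(h)=c_i\le d_i$. If it does not, then $d_i\geq c_i\ge w(h)>K$, and so $d_i=\infty$.

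\medskip
By (1) and (2), every bad $\sigma'$-play is dominated by a $\sigma'$-play, so $\sigma'$ is a solution.

\medskip\noindent\emph{(3) The finite entries of $C_{\sigma'}$ are at most $B+2tnW$.}

Let $\pi$ be a Pareto-optimal $\sigma'$-play. It is good. Either its cost is short, or it has a prefix $h\in H_{\rm good}$, with $w(h)\le K+W$. In the latter case, mark the end of $h$ and each later position where a target of Player~$1$ is visited for the first time. Remove all cycles between consecutive marks. As $\sigma'$ is memoryless after $h$, the result is a $\sigma'$-play. Its cost is at most $\cost(\pi)$, hence equal to it. There are at most $t$ stretches between marks, each now of at most $n-1$ edges. So the finite entries of $\cost(\pi)$ are at most $K+W+t(n-1)W\le B+2tnW$.
\end{proof}

The term $tnW$ is optimal up to a constant factor. Let $n\ge2t+2$ and give all vertices to Player~$1$. Take a path from $v_0$ with $n-t-1$ edges of weight $W$. From its end, add edges to $t$ new vertices $u_1,\dots,u_t$, each with an edge back to $v_0$. Let $T_i=\{u_i\}$, $T_0=\{v_0\}$ and $B=0$. The unique strategy of Player~$0$ is a solution. Every Pareto-optimal play visits all targets, the last one at time at least $t(n-t-1)W\ge tnW/2$.

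\section{Dimensions One and Two}\label{sec:small}
%===============================

This section concerns the SPS problem with a single target $T_0$. The main difficulty is that times range over an exponentially large set. We first show that, in fixed dimension, $C$-winning histories can nevertheless be recognized in polynomial time.

\subsection{Winning Configurations}

A \emph{record} is a vector $r=(r_0,r_1,\dots,r_t)\in\natinf^{t+1}$, and its \emph{cost part} is $\bar r=(r_1,\dots,r_t)$. The record $r[u,y]$ is obtained from $r$ by setting to $y$ each infinite entry $r_i$ such that $u\in T_i$. A \emph{configuration} is a triple $(v,x,r)$ of a vertex, a time $x\in\nat$ and a record. When an infinite path $\pi$ from $v$ is played from this configuration, its value and its cost are given by the record whose $i$-th entry is $r_i$ if $r_i<\infty$, and $x+\cost_{T_i}(\pi)$ otherwise. This defines $C$-acceptable paths and $C$-winning configurations.

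The record of a history is $\rec(h)=(\val(h),\cost(h))$, and its configuration is $(\last(h),w(h),\rec(h))$. A history is $C$-winning if and only if its configuration is.

Being late may make Player~$0$ miss his bound $B$. The next lemma shows that this does him no harm, unless the current cost is already in $C$.

\begin{lemma}\label{lem:mono}
If $\bar r\notin C$ and $(v,x,r)$ is $C$-winning, then so is $(v,x',r)$ for every $x'>x$.
\end{lemma}

\begin{proof}
Use the same strategy. Let $\pi$ be a resulting path, with cost $d$ from time $x$ and cost $d'$ from time $x'$. We have $d\in\up C$. If $\pi$ visits no $T_i$ with $i\geq1$ and $r_i=\infty$, then $d'=d=\bar r\notin C$. Otherwise $d'>d$. In both cases $d'\in\up C\setminus C$, so $\pi$ is $C$-acceptable whatever its value.
\end{proof}

For $\bar r\notin C$, there is thus a \emph{threshold} $\theta_r(v)\in\natinf$ such that $(v,x,r)$ is $C$-winning exactly when $x\ge\theta_r(v)$.

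\begin{lemma}\label{lem:poly}
Fix $t$. Given $G$, $B$, a non-empty antichain $C$ as a list, and a configuration $(v,x,r)$, with all numbers in binary, one can decide in polynomial time whether $(v,x,r)$ is $C$-winning. If $\bar r\notin C$, one can also compute $\theta_r$ in polynomial time.
\end{lemma}

\begin{proof}
The algorithm is recursive in the number of infinite entries of $r$. Every path played from $(v,x,r)$ has cost at most $\bar r$. So if $\bar r\notin\up C$, the configuration is not winning.

Suppose that $\bar r\in C$. A visit to a target $T_i$ with $i\ge1$ and $r_i=\infty$ gives a cost outside $\up C$. Player~$0$ must therefore avoid these targets forever, while obtaining a value at most $B$. We compute by (F1) the region from which he can avoid them, and check that it contains $v$. If $r_0<\infty$, we compare $r_0$ with $B$. Otherwise we use (F2), in the arena restricted to this region, to check whether he can reach $T_0$ with weight at most $B-x$.

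Suppose finally that $\bar r\in\up C\setminus C$. Call $u$ an \emph{exit} if $u\in T_i$ for some $i\in\{0,\dots,t\}$ with $r_i=\infty$. For an exit $u$, the configuration $(u,y,r)$ is winning if and only if $(u,y,r[u,y])$ is, and a recursive call decides the latter. Let $L$ be the maximum of $B$ and the finite entries of $C$. The answer is the same for all $y>L$, because every entry that becomes finite then exceeds $L$. So $\theta_r(u)\in\{0,\dots,L+1\}\cup\{\infty\}$, and we find it by binary search.

A path without exit has cost $\bar r$ and is acceptable. Hence $(v,x,r)$ is winning if and only if Player~$0$ can prevent an \emph{early exit}, meaning that the first exit $u$ is reached at a time less than $\theta_r(u)$. If he cannot, then Player~$1$ can force an early exit, by determinacy of reachability games. The tree of such a strategy, cut at the first exits, is finite by K\"onig's lemma. In a smallest such tree, no vertex occurs twice on a branch: otherwise Player~$1$ could play at the first occurrence as he does at the second, and would reach the exits no later. So he can force an early exit within $n$ moves.

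Let $\lambda_j(v)$ be the least time from which Player~$0$ can prevent an early exit from $v$ during $j$ moves. For exits, $\lambda_j=\theta_r$. For any other vertex $v$, we have $\lambda_0(v)=0$ and
\[
\lambda_{j+1}(v)=\operatorname*{opt}_{(v,u)\in E}\ \max\{0,\ \lambda_j(u)-w(v,u)\},
\]
where $\operatorname{opt}$ is $\min$ if $v\in V_0$ and $\max$ if $v\in V_1$. By the previous paragraph, $\theta_r=\lambda_n$.

Each call makes $O(n\log(L+2))$ recursive calls, and the depth of the recursion is at most $t+1$. The total time is polynomial for fixed $t$.
\end{proof}

\subsection{Dimension One}

Here the front is a single number, with exponentially many possible values. We reduce them to at most $n$ by delaying the start of the game until the bound $B$ becomes tight.

\begin{proposition}\label{prop:one}
In dimension one, the SPS problem with numbers in binary is in \Ptime.
\end{proposition}

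\begin{proof}
A solution with front $\{\infty\}$ exists if and only if the history $v_0$ is $\{\infty\}$-winning, which Lemma~\ref{lem:poly} decides. We now look for solutions whose least cost is finite.

For $u\in T_1$, let $a(u)$ be the least weight within which Player~$0$ can force a visit to $T_0$ from $u$. If $a(u)\le B$, we call $u$ a \emph{candidate} and set $e_u=c_u=B-a(u)$. For $u\in T_0\setminus T_1$, let $\delta(u)$ be the least weight of a path from $u$ to $T_1$. If $\delta(u)<\infty$, we call $u$ a candidate and set $e_u=B$ and $c_u=B+\delta(u)$.

Let $r=(\infty,\infty)$. For a candidate $u$, let $\theta^u$ be the function $\theta_r$ for the antichain $\{c_u\}$. A path $u_0\dots u_m$ with $u_m=u$ is \emph{admissible} if $u_0,\dots,u_{m-1}\notin T_0\cup T_1$ and
\[
e_u-w(u_j\dots u_m)\ge\theta^u(u_j)\qquad\text{for all }0\le j\le m.
\]
We claim that there is a solution with finite least cost if and only if there is an admissible path from $v_0$ to some candidate.

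Suppose that $P$ is an admissible path from $v_0$ to $u$, and let $s=e_u-w(P)\ge0$. Play from the configuration $(v_0,s,r)$ as follows. Player~$0$ follows $P$. All configurations along $P$ are $\{c_u\}$-winning, so he can switch to a winning strategy if Player~$1$ leaves $P$. Otherwise $u$ is reached at time $e_u$. If $u\in T_1$, he also switches to a winning strategy, and the resulting plays have cost $c_u$. If $u\in T_0\setminus T_1$, he follows a lightest path to $T_1$, and moves arbitrarily once that path is left or finished. The resulting plays have value $B$ and cost at least $c_u$, and one of them has cost $c_u$. Altogether, the least cost is $c_u$, and all plays of this cost have value at most $B$. Starting at time $0$ subtracts $s$ from all costs and values, so the strategy is a solution.

Conversely, let $\sigma$ be a solution with front $\{c\}$, $c<\infty$. We modify it after each history that visits $T_0\cup T_1$ for the first time, say in $u$ at time $x$. If $u\in T_1$, Player~$0$ continues with a strategy that achieves $a(u)$. If $u\in T_0\setminus T_1$, $x\le B$ and $\delta(u)<\infty$, he follows a lightest path to $T_1$ as above. The new strategy $\sigma'$ has a least cost $c'\le c$. A bad $\sigma'$-play that is not a $\sigma$-play must result from a modification of the first kind with $x+a(u)>B$. Its cost is $x$, and by definition of $a(u)$, some $\sigma$-play of cost $x$ is bad as well. So all bad $\sigma'$-plays have cost greater than $c$, and $\sigma'$ is a solution.

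Among the $\sigma'$-plays of cost $c'$, let $\rho$ have the largest value $\beta$, and let $s=B-\beta\geq0$. Let $u$ be the first vertex of $\rho$ in $T_0\cup T_1$, reached at time $x$.
\begin{itemize}
\item If $u\in T_1$, then all $\sigma'$-plays that share this prefix have cost $c'=x$. The largest of their values is $x+a(u)$, so $\beta=x+a(u)$.
\item If $u\in T_0\setminus T_1$, then $\beta=x$ and $c'=x+\delta(u)$.
\end{itemize}
In both cases $u$ is a candidate, $x+s=e_u$ and $c'+s=c_u$. Played from $(v_0,s,r)$, the strategy $\sigma'$ produces only $\{c_u\}$-acceptable plays. Hence the prefix of $\rho$ up to $u$ is admissible, which proves the claim.

The candidates and the functions $\theta^u$ are computable in polynomial time by (F2) and Lemma~\ref{lem:poly}. Fix a candidate $u$, and let $d_j(v)$ be the least weight of an admissible path from $v$ to $u$ with at most $j$ edges. We have $d_j(u)=0$ if $e_u\ge\theta^u(u)$. For $v\notin T_0\cup T_1$, we have $d_{j+1}(v)=\min_{(v,v')\in E}(w(v,v')+d_j(v'))$ if this number is at most $e_u-\theta^u(v)$. All other values are $\infty$. Removing a cycle keeps a path admissible, so it suffices to test whether $d_n(v_0)<\infty$.
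\end{proof}

\subsection{Dimension Two}

Let $L=B+4nW$, the bound of Theorem~\ref{thm:bound} for $t=2$. An antichain with entries up to $L$ may be exponentially large. We show that such fronts are never needed. Once a first target has been visited, only one cost is still open, and a continuation that is better for this cost can be moved to an earlier time.

\begin{lemma}\label{lem:smallfront}
If an instance of dimension two has a solution, then it has one whose front has at most $4n$ elements and no finite entry above $L$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:bound}, there are solutions whose front has no finite entry above $L$. Finitely many such fronts exist, so we can choose such a solution $\sigma$ with $\up C_\sigma$ maximal for inclusion. We may assume that $C_\sigma\neq\{(\infty,\infty)\}$, so that every $c\in C_\sigma$ has a finite entry.

For each $c\in C_\sigma$, choose a $\sigma$-play $\rho_c$ of cost $c$, and let $g_c$ be its shortest prefix that visits $T_1\cup T_2$. Attach to $c$ the vertex $\last(g_c)$, an index $i\in\{1,2\}$ with $\last(g_c)\in T_i$, and a bit telling whether $g_c$ visits $T_0$. If $|C_\sigma|>4n$, two distinct costs $c=(x,y)$ and $c'=(x',y')$ receive the same data. By symmetry, assume that $i=1$ and $x<x'$, hence $y>y'$. Write $g=g_c$ and $g'=g_{c'}$, so that $w(g)=x$ and $w(g')=x'$.

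Let $\sigma'$ play after $g$ as $\sigma$ plays after $g'$, and agree with $\sigma$ elsewhere. The $\sigma'$-plays that extend $g$ are the $g\cdot\pi$ such that $g'\cdot\pi$ is a $\sigma$-play. Their costs are related by
\[
\cost(g\cdot\pi)=(x,\ x+\cost_{T_2}(\pi)),\qquad\cost(g'\cdot\pi)=(x',\ x'+\cost_{T_2}(\pi)).
\]
Since $c'\in C_\sigma$, the least $\cost_{T_2}(\pi)$ over these paths $\pi$ is $y'-x'$. Thus the $\sigma'$-plays that extend $g$ have a least cost, namely
\[
e=(x,\ y'-(x'-x))<c.
\]
If $g\cdot\pi$ has cost $e$, then $g'\cdot\pi$ has cost $c'$ and is good. The play $g\cdot\pi$ is then good too. Indeed, if $g$ visits $T_0$, then $\val(g\cdot\pi)=\val(\rho_c)\le B$. If it does not, then neither does $g'$, and $\val(g\cdot\pi)=\val(g'\cdot\pi)-(x'-x)\le B$.

It follows that a bad $\sigma'$-play extending $g$ has cost greater than $e$, so it is dominated. Next, every $\sigma$-play extending $g$ has a cost $(x,z)$ with $z\ge y$, because $c\in C_\sigma$, and this cost is greater than $e$. A bad $\sigma'$-play that does not extend $g$ is a $\sigma$-play, so it is dominated by some $\sigma$-play. The latter is either a $\sigma'$-play or has cost greater than $e$. Therefore $\sigma'$ is a solution.

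The same observations show that $C_{\sigma'}$ is the set of minimal elements of $C_\sigma\cup\{e\}$. Its finite entries are at most $L$, and $e\notin\up C_\sigma$ since $e<c$. This contradicts the choice of $\sigma$.
\end{proof}

A witness tree now has few branches, but they may be exponentially long. By Lemma~\ref{lem:mono}, it is enough to inspect the first occurrence of each vertex with each record.

\begin{proposition}\label{prop:two}
In dimension two, the SPS problem with numbers in binary is in \NP.
\end{proposition}

\begin{proof}
The algorithm guesses a non-empty antichain $C$ with at most $4n$ elements, and a rooted tree with at most $32n^2$ nodes labeled by configurations. All finite numbers in the guess are at most $L$. It checks the following conditions.
\begin{enumerate}
\item[(a)] The root is labeled by the configuration of $v_0$, and all labels are $C$-winning.
\item[(b)] Each $c\in C$ is the cost part of some label, and no inner node has its cost part in $C$.
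\item[(c)] If a node labeled $(v,x,r)$ has a child labeled $(v',x',r')$, then $r'=r[v',x']$, and some path with at least one edge leads from $v$ to $v'$ with weight $x'-x$. Each inner vertex $u$ of this path occurs in a label $(u,y,r)$ of the node or of one of its ancestors.
\item[(d)] If a node has several children, then its vertex is in $V_1$, the vertices of the children are distinct, and the paths in (c) are single edges.
\end{enumerate}
By Lemma~\ref{lem:poly} and (F3), this takes non-deterministic polynomial time.

Suppose that the conditions hold, and replace each edge of the tree by its path. By (d), we get a tree of histories that branches only in $V_1$. By induction from the root, each label is the configuration of the corresponding history. Indeed, an inner vertex $u$ in (c) has been visited before, so it does not change the record $r$. The configuration at this vertex is $(u,y',r)$ with $y'\ge y$. It is $C$-winning by (a), (b) and Lemma~\ref{lem:mono}. We have obtained a witness tree for $C$, and Lemma~\ref{lem:tree} gives a solution.

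Conversely, suppose that there is a solution. Take a front $C$ as in Lemma~\ref{lem:smallfront}, and a minimal witness tree for $C$. Call a node $h$ \emph{fresh} if no proper prefix of $h$ has the same last vertex and the same record. The record takes at most four values along a branch, so each of the at most $4n$ branches has at most $4n$ fresh nodes. Keep the fresh nodes, the leaves, the nodes with several children, and these children. This leaves at most $16n^2+4n+4n+8n\le32n^2$ nodes. Order them by the prefix relation and label them by their configurations. Conditions (a), (b), (d) and the bound $L$ follow from the definition of witness trees and Lemma~\ref{lem:tree}. For (c), consider a kept node $g$, a child $h$ of $g$ in the new tree, and a history $f$ strictly between them. Any node where the record changes is fresh, so $\rec(f)=\rec(g)$. As $f$ is not fresh, its last vertex and its record occur together at a fresh proper prefix of $f$. This prefix was kept, so it is a prefix of $g$.
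\end{proof}

\section{Dimension Three}\label{sec:three}
%========================

The goal of this section is the following lower bound.

\begin{proposition}\label{prop:three}
In dimension three, the SPS problem with numbers in binary is \NEXP-hard, even on acyclic arenas.
\end{proposition}

We stretch the chain of the example to exponential length. A link of the chain will be available only if the choices of Player~$0$ cover a certain number, and every link will be needed.

\subsection{A Covering Problem}

An instance of \textsc{Shift Cover} consists of an integer $M\ge1$ and a list of \emph{families} $(\ell_i,\mathcal D_i)$. Here $\ell_i\in\nat$, and $\mathcal D_i$ is a non-empty list of non-empty finite sets of positive integers. The $\ell_i$ are in unary, and all other numbers are in binary. A \emph{choice} selects a set $D_{i,p}\in\mathcal D_i$ for every $i$ and every $0\le p<2^{\ell_i}$. It \emph{covers} the numbers $p+d$ with $d\in D_{i,p}$. The question is whether some choice covers all of $1,\dots,M$. This is a satisfiability problem with periodic clauses, in the spirit of~\cite{MHRS}.

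\begin{lemma}\label{lem:cover}
\textsc{Shift Cover} is \NEXP-hard.
\end{lemma}

\begin{proof}
We reduce from the following \NEXP-complete tiling problem (see~\cite[Chapter~20]{Pap} and~\cite{vEB}). The input is a finite set $\Gamma$ of tiles, two relations $H,H'\subseteq\Gamma^2$, a tile $\gamma_0$, and $R\ge2$ in binary. The question is whether the $R\times R$ square can be tiled with $\gamma_0$ in the first cell, all horizontally adjacent pairs in $H$, and all vertically adjacent pairs in $H'$.

Write a tiling row by row, with a new letter $\#$ after each row. This gives a word $z_0\dots z_{N-1}$ of length $N=R(R+1)$. A \emph{rule} $(I,a,o,b)$ consists of two letters $a,b$, an offset $o\ge0$ and a non-empty interval $I\subseteq[0,N-1-o]$. It requires that
\[
z_p\neq a\ \text{ or }\ z_{p+o}\neq b\qquad\text{for all }p\in I.
\]
Polynomially many rules describe the words that encode correct tilings. A rule with $o=0$ and $a=b$ forbids a letter on an interval, and such rules express that $z_0=\gamma_0$, that $z_p\ne\#$ for $p<R$, and that $z_R=\#$. Rules with $o=1$ forbid the pairs of $\Gamma^2\setminus H$ everywhere. Rules with $o=R+1$ forbid everywhere the pairs of $\Gamma^2\setminus H'$ and the pairs with exactly one $\#$. Let $(I_j,a_j,o_j,b_j)$, $1\le j\le m$, be all these rules.

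Let $\ell=\lceil\log_2N\rceil$, $\beta_j=j\,2^{\ell+1}$ and $M=\beta_m+2^\ell$. The \emph{main family} has exponent $\ell$ and, for each letter $e\in\Gamma\cup\{\#\}$, the set
\[
D_e=\{M+1\}\ \cup\ \{\beta_j\mid e\neq a_j\}\ \cup\ \{\beta_j-o_j\mid e\neq b_j\}.
\]
The element $M+1$ only makes $D_e$ non-empty. A choice for this family amounts to a word $z_0\dots z_{2^\ell-1}$. The elements that come from rule $j$ cover only numbers in the open interval $(\beta_j-2^\ell,\beta_j+2^\ell)$, and these intervals are pairwise disjoint. So, for $p\in I_j$, the main family covers $\beta_j+p$ if and only if $z_p\ne a_j$ or $z_{p+o_j}\ne b_j$.

The numbers of $[1,M]$ outside the sets $\beta_j+I_j$ form at most $m+1$ intervals. Each is the union of two, possibly overlapping, intervals of the form $[\alpha,\alpha+2^{\ell'}-1]$. For each of the latter, add a family with exponent $\ell'$ and the single set $\{\alpha\}$. It covers exactly this interval. A choice now covers $[1,M]$ if and only if $z_0\dots z_{N-1}$ satisfies all rules. The construction takes polynomial time.
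\end{proof}

\subsection{Construction of the Game}

Fix an instance of \textsc{Shift Cover}, and let $S=4M+3$. A \emph{selector} of exponent $\ell$ and step $\kappa$ is a sequence of $\ell$ diamonds, all owned by the same player. Diamond $j$, for $0\le j<\ell$, offers two routes, of weights $0$ and $\kappa2^j$. The paths through the selector have the weights $\kappa p$ with $0\le p<2^\ell$, and each weight is obtained by \emph{exactly one} path.

In $v_0$, Player~$1$ chooses one of the following options.
\begin{itemize}
\item The \emph{base play} runs along a separate path. It visits $T_1$ at time $1$, and reaches a sink in $T_0\cap T_3$ at time $S-1$.
\item The \emph{goal play} runs along a separate path to a sink in $T_1\cap T_3$, reached at time $2M+2$.
\item For a family $i$, he picks $p$ in a selector of exponent $\ell_i$ and step $2$. Player~$0$ then picks $D\in\mathcal D_i$. Finally, Player~$1$ picks $d\in D$ and $\varepsilon\in\{0,1\}$, and follows a path of weight $2d+\varepsilon$ to the \emph{relay} vertex $u_\varepsilon\in T_1$.
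\end{itemize}
A relay $u_\varepsilon$ is thus reached at a time $x=2(p+d)+\varepsilon\geq2$ of parity $\varepsilon$. Each of the two relays is followed by its own selector of step $1$ and exponent $\lceil\log_2(S+1)\rceil$, owned by Player~$0$. At its end, at some time $y\ge x$, Player~$1$ chooses between two sinks.
\begin{itemize}
\item After $u_0$: a sink in $T_0\cap T_2$, with weight $0$, or a sink in $T_3$, with weight $1$.
\item After $u_1$: a sink in $T_0\cap T_3$, with weight $0$, or a sink in $T_2$, with weight $1$.
\end{itemize}
All other weights are zero, and a vertex belongs only to the targets indicated. The arena is acyclic and can be built in polynomial time. Let $B$ be the sum of all weights, so that a play is good exactly when it visits $T_0$.

To describe the costs, define for $x,y\in\nat$
\[
\mathsf g(x,y)=\begin{cases}(x,y,\infty)&\text{if $x$ is even,}\\(x,\infty,y)&\text{if $x$ is odd,}\end{cases}
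\qquad
\mathsf b(x,y)=\begin{cases}(x,\infty,y)&\text{if $x$ is even,}\\(x,y,\infty)&\text{if $x$ is odd.}\end{cases}
\]
The base play is good, with cost $\mathsf g(1,S-1)$. The goal play is bad, with cost $\mathsf b(2M+2,2M+2)$. All other plays come in pairs of \emph{twins}: a good one of cost $\mathsf g(x,y)$ and a bad one of cost $\mathsf b(x,y+1)$. Twins differ only in the last choice of Player~$1$, so a strategy that allows one allows the other. By comparing the positions of $\infty$, we get
\begin{equation}\label{eq:dom}
\mathsf g(x',y')<\mathsf b(x,y)\quad\Longleftrightarrow\quad x'<x,\ \ x'\not\equiv x\!\!\pmod 2,\ \text{ and }\ y'\le y.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:three}}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
By Lemma~\ref{lem:cover}, it suffices to show that the game has a solution if and only if some choice covers $[1,M]$.

Suppose that $(D_{i,p})$ covers $[1,M]$. Let $\sigma$ pick $D_{i,p}$ after Player~$1$ has picked $i$ and $p$. When a relay is reached at time $x$, let $\sigma$ select $y=S-x$ if $x\le2M+1$, and $y=x$ otherwise. The delay $y-x$ lies in $[0,S]$, so it is available. Since every $q\in[1,M]$ is covered, Player~$1$ can reach a relay at every time $x\in[2,2M+1]$. Together with the base play, this gives a $\sigma$-play of cost $\mathsf g(x,S-x)$ for every $x\in[1,2M+1]$. By~\eqref{eq:dom}, these plays dominate all bad $\sigma$-plays:
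\begin{itemize}
\item a bad twin with $x\le2M+1$ has cost $\mathsf b(x,S-x+1)>\mathsf g(x-1,S-x+1)$;
\item the goal play has cost $\mathsf b(2M+2,2M+2)>\mathsf g(2M+1,2M+2)$;
\item a bad twin with $x\ge2M+2$ has cost $\mathsf b(x,x+1)$, which is greater than $\mathsf g(2M+1,2M+2)$ if $x$ is even, and greater than $\mathsf g(2M,2M+3)$ if $x$ is odd.
\end{itemize}
Hence $\sigma$ is a solution.

Conversely, let $\sigma$ be a solution. For given $i$ and $p$, exactly one history leads to the vertex where Player~$0$ picks a set of $\mathcal D_i$. So $\sigma$ defines a choice $(D_{i,p})$.

The goal play is dominated by a Pareto-optimal $\sigma$-play, which is good. By~\eqref{eq:dom}, its cost is $\mathsf g(x_1,y_1)$ with $x_1\le2M+1$ and $y_1\le2M+2$. Suppose that we have found a Pareto-optimal $\sigma$-play of cost $\mathsf g(x_j,y_j)$ other than the base play. Its twin is a bad $\sigma$-play of cost $\mathsf b(x_j,y_j+1)$. This twin is dominated by a Pareto-optimal $\sigma$-play, of cost $\mathsf g(x_{j+1},y_{j+1})$ with
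\[
x_{j+1}<x_j\qquad\text{and}\qquad y_{j+1}\le y_j+1.
\]
As the $x_j$ decrease, the process reaches the base play at some index $m$. Then
\[
4M+2=S-1=y_m\le y_1+m-1\le2M+1+m,
\]
so $m\ge2M+1$. The numbers $x_1,\dots,x_m$ are distinct and lie in $[1,2M+1]$, so they exhaust this interval. In particular, for every $q\in[1,M]$, some $\sigma$-play reaches a relay at time $2q$. This means that $q=p+d$ for some $i$, $p$ and $d\in D_{i,p}$.
\end{proof}

The proof also shows that every solution of this game has at least $2M+1$ Pareto-optimal costs. For $M=2^\ell$ and a single family with exponent $\ell$ and the single set $\{1\}$, the game is solvable and has $O(\ell)$ vertices. So Lemma~\ref{lem:smallfront} has no polynomial analogue in dimension three.

\section{Complexity of the SPS Problem}\label{sec:complexity}
%======================================

It remains to give an upper bound in arbitrary dimension and lower bounds in dimensions one and two.

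\subsection{A General Upper Bound}

\begin{proposition}\label{prop:upper}
Let $L=B+2tnW$. The generalized SPS problem can be decided in non-deterministic time polynomial in the size of the input and in $2^k(L+3)^{t}$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:bound} and Lemma~\ref{lem:tree}, a solution exists if and only if some non-empty antichain $C\subseteq(\{0,\dots,L\}\cup\{\infty\})^t$ has a witness tree. We guess $C$.

The \emph{state} of a history consists of its last vertex, its weight, its cost, and the set of atoms it satisfies, where every finite number above $L$ is replaced by $L+1$. There are at most $N=n(L+2)(L+3)^t2^k$ states. As $B\le L$, the state of $hv$ is determined by $v$ and the state of $h$, so the states form a finite arena. Along a play, the last two components of the state are eventually constant, and their final values determine whether the play is $C$-acceptable. Being $C$-acceptable is therefore a B\"uchi condition on this arena. Whether a history is $C$-winning depends on its state only, and we compute the winning states by (F1).

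A minimal witness tree has $|C|$ leaves. Its nodes can thus be split into at most $2|C|$ paths, in each of which every node but the last has exactly one child. Two nodes of such a path have different states. Otherwise we could continue from the earlier one as from the later one, which preserves the states of the nodes below and gives a smaller witness tree. So a minimal witness tree has at most $2|C|N$ nodes. We guess it and check the three conditions of the definition.
\end{proof}

\subsection{Lower Bounds in Small Dimension}

\begin{lemma}\label{lem:lower}
With the weights in unary and $B=0$, the SPS problem is \Ptime-hard in dimension one and \NP-hard in dimension two.
\end{lemma}

\begin{proof}
For dimension one, take a zero-sum reachability game with target $T_0$, give weight zero to all edges, and let $T_1=\{v_0\}$. All plays have the same cost, so a solution is a strategy that forces a visit to $T_0$. Deciding whether one exists is \Ptime-hard~\cite{Imm}.

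For dimension two, take a CNF formula with clauses numbered $1,\dots,m$. For each clause $j$, Player~$1$ can enter from $v_0$ a separate path that gives a bad play of cost $(2j,4m-2j+1)$. He can also move with weight zero to the vertex of any variable, and these vertices form $T_0$. There Player~$0$ picks one of the two literals of the variable, again with weight zero. Player~$1$ then either moves to a sink outside $T_1\cup T_2$, or picks a clause $j$ containing this literal and follows a separate path that gives a good play of cost $(2j,4m-2j)$. Strategies of Player~$0$ are truth assignments. The bad play of clause $j$ is dominated exactly by the good plays of the same clause. So the solutions are the satisfying assignments.
\end{proof}

\subsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Repeating a target of Player~$1$ does not change the solutions, so a lower bound in one dimension holds in all larger ones. The lower bounds then follow from Lemma~\ref{lem:lower} and Proposition~\ref{prop:three}. The upper bounds for $t=1$ and $t=2$ are Propositions~\ref{prop:one} and~\ref{prop:two}. For $t\ge3$, apply Proposition~\ref{prop:upper} with $k=1$. The number $(L+3)^t$ is at most exponential in the size of the input, and it is polynomial if $t$ is fixed and the weights and $B$ are in unary.
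\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The logarithm of $2^k(L+3)^t$ is polynomial in the size of the input, so Proposition~\ref{prop:upper} gives the membership in \NEXP. Hardness follows from Proposition~\ref{prop:three}.
\end{proof}

\section{Conclusion and Future Work}
%===================================

For quantitative reachability with one non-negative weight function and numbers in binary, the SPS problem is \Ptime-complete, \NP-complete or \NEXP-complete according as the follower has one, two, or at least three targets. In every dimension, Pareto-optimal costs with finite entries at most $B+2tnW$ suffice. The hardness in dimension three comes from the number of such costs that a solution must provide.

Some questions remain. Our algorithms for dimensions one and two concern a leader with a single threshold, and we have not classified the generalized problem in these dimensions. For fixed $t\ge3$, we have not settled the mixed encoding in which the weights are in unary and $B$ is in binary. Finally, Theorem~\ref{thm:bound} uses that the objective of the leader is settled by time $B$, measured with the weights of the follower. A leader without such a deadline would call for a different argument.

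\end{document}
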